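# Nonparametric Identifiability of Bivariate Conditional Independence Mixture Models Is coNP-Hard for Gaussian Components With Planar Variates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matchev and Shyamsundar gave a necessary condition and a sufficient condition for a bivariate conditional independence mixture model (CIMM) with a known number of components to be nonparametrically identifiable. We show that no polynomial-time test can close the gap between them unless P = NP. Deciding identifiability is coNP-hard even when the true components are Gaussians with unit covariance and each variate is two-dimensional. The hard instances keep their answers under every choice of positive weights and under small perturbations of the means. For the same family, we construct arbitrarily large unidentifiable mixtures all of whose proper sub-mixtures are identifiable. The proofs rest on new necessary and sufficient conditions for unit-covariance Gaussian components in any dimension. These give an exact polynomial-time test when every component dominates somewhere in at least one variate.

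## 1. Introduction

### 1.1 Conditional Independence Mixture Models

A bivariate CIMM with $C$ components has density

$$
\mathcal P(x,y)=\sum_{i=1}^C w_i\,f^{(i)}_x(x)\,f^{(i)}_y(y),\qquad x\in\mathbb R^d,\quad y\in\mathbb R^e. \tag{1}
$$

A choice of weights and component densities is an *instance*. It is *identifiable* if every $C$-component instance with the same distribution agrees with it, up to relabeling and null sets.

We study *Gaussian instances*, in which

$$
w_i>0,\qquad f_x^{(i)}=\mathcal N(\mu_i,I_d),\qquad f_y^{(i)}=\mathcal N(\nu_i,I_e),
$$

the $\mu_i$ are distinct, and the $\nu_i$ are distinct. Only the true instance is Gaussian. Its competitors may have arbitrary component densities.

### 1.2 Nonparametric Identifiability

With three or more variates, linear independence of the component densities in each variate ensures identifiability [2]. With two variates it does not [3]. Henry, Kitamura and Salanié [4] studied the resulting partial identification, and Jochmans, Henry and Salanié [5] identified two-component mixtures from tail restrictions.

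In their paper on InClass nets, Matchev and Shyamsundar [1] gave two conditions for general $C$. For Gaussian components these have simple forms.

- Their **necessary condition** says that every two-component sub-mixture is identifiable. It amounts to the distinctness of the means assumed above.
- Their **sufficient condition** says that the posterior probability of each component, given either variate, has essential supremum one. A component *dominates* in this sense in $x$ exactly when $\mu_i$ is a vertex of $\operatorname{conv}\{\mu_1,\dots,\mu_C\}$, and similarly in $y$.

To see the last statement, let $x$ tend to infinity in a direction exposing a vertex. For a non-vertex $\mu_j=\sum_{l\ne j}\lambda_l\mu_l$, use

$$
e^{\mu_j\cdot x}=\prod_l\big(e^{\mu_l\cdot x}\big)^{\lambda_l}\le\sum_l\lambda_l\,e^{\mu_l\cdot x}. \tag{2}
$$

InClass nets are designed for multi-dimensional variates, and [1] argues that these favor identifiability. It is therefore natural to seek an exact criterion for them, at least for Gaussian instances. We improve both conditions, and then show that an efficient exact criterion would imply P = NP, already for $d=e=2$.

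### 1.3 Other Related Work

On finite sample spaces, our question is the uniqueness of a nonnegative matrix factorization. The two conditions above have counterparts in [6, 7]. Later work includes the sufficiently scattered condition [8] and the rigidity conditions of Krone and Kubjas [9]. The recent criterion of Wang and Yuan [10] reduces to two-sided separability for matrices, and the same authors give an exact decision procedure in [11].

For Gaussian instances, sufficient scattering in a variate already forces every component to dominate there. It requires the closed convex cone generated by the vectors $(e^{\mu_i\cdot x})_i$ to contain, for each $l$, a vector whose only zero coordinate is the $l$-th. If $\mu_j$ is not a vertex, then (2) and concavity give $z_j\le\prod_l z_l^{\lambda_l}$ throughout this cone, which rules that out.

Exact nonnegative factorization is NP-hard [12], its solution spaces are universal [13], and checking sufficient scattering is NP-hard [8]. These results concern general matrices. We know of no earlier hardness result for the nonparametric identifiability of a standard parametric family in fixed dimension.

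Several of our tools have earlier sources.

- Our patterns are discrete versions of the bi-convex hulls of Aumann and Hart [14]. The deletion procedure in Section 2.2 follows the algorithm of Matoušek and Plecháč [16] for separately convex hulls.
- The pinwheel in Section 3.1 is modeled on the four-point configuration of [14, 15]. Matoušek [17] constructed arbitrarily large minimal configurations for separate convexity in $\mathbb R^3$.
- The use of Newton polytopes and the arithmetic–geometric mean inequality to study nonnegativity is classical [18].
- Our reduction starts from the forbidden-pairs construction of Gabow, Maheshwari and Osterweil [19]. Removing collinearities by splitting points is familiar from [20].

## 2. Self-Supporting Patterns

### 2.1 Representing the Competing Instances

After division by the standard Gaussian densities of $x$ and $y$, a competing instance becomes a *factorization*

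$$
\sum_{i=1}^C c_i\,e^{\mu_i\cdot x}e^{\nu_i\cdot y}=\sum_{k=1}^C h_k(x)\,g_k(y),\qquad h_k,g_k\ge0, \tag{3}
$$

where $c_i=w_ie^{-(|\mu_i|^2+|\nu_i|^2)/2}$.

Integrate (3) against bounded, compactly supported functions dual to the $e^{\nu_i\cdot y}$. This places the $C$ independent functions $e^{\mu_i\cdot x}$ in the span of the $h_k$, so the two spans coincide. The same holds in $y$. Up to null sets, the $h_k$ and $g_k$ are therefore nonzero exponential sums:

$$
h_k=\sum_jA_{kj}e^{\mu_j\cdot x},\qquad g_k=\sum_iB_{ki}e^{\nu_i\cdot y},\qquad \sum_kB_{ki}A_{kj}=c_i\delta_{ij}. \tag{4}
$$

Conversely, nonnegative sums satisfying (4) define an instance after normalization. It is the original instance exactly when every $h_k$ and $g_k$ has a single term.

### 2.2 Patterns and the Core

A *pattern* is a set of cells $Z\subseteq\{1,\dots,C\}^2$ containing the diagonal. It is *trivial* if it equals the diagonal. The cell $(i,j)$ stands for the term $e^{\mu_j\cdot x}e^{\nu_i\cdot y}$.

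We identify row $i$ with the point set $\{\mu_j:(i,j)\in Z\}$, and column $j$ with $\{\nu_i:(i,j)\in Z\}$. A vertex of a point set means a vertex of its convex hull. The cell $(i,j)$ is *row-extreme* if $\mu_j$ is a vertex of row $i$, and *column-extreme* if $\nu_i$ is a vertex of column $j$.

A pattern is called

- **self-supporting** if no off-diagonal cell is both row-extreme and column-extreme;
- **one-sided** if no index has off-diagonal cells in both its row and its column;
- **thin** if it contains no cells $(i,j),(j,k),(i,k)$ with $i\ne j$ and $j\ne k$ (here $i=k$ is allowed).

Start from the full square, and repeatedly delete an off-diagonal cell that is extreme in both directions. An extreme cell stays extreme in every smaller pattern containing it, so no cell of a self-supporting pattern is ever deleted. The procedure therefore ends at the largest self-supporting pattern, which we call the **core**. For rational means, linear programming computes the core in polynomial time.

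## 3. Examples

### 3.1 A Pinwheel $(d=e=2,\ C=2n)$

Let $p_1,\dots,p_n$ be the vertices of a regular polygon centered at the origin, with indices modulo $n$, and put $q_t=2p_t-p_{t-1}$. Take equally weighted components with means $(\mu,\nu)=(q_t,p_t)$ and $(p_t,q_{t+1})$.

Write $X_t=e^{p_t\cdot x}$ and $Y_t=e^{p_t\cdot y}$. For every $\varepsilon$, the left side of (3) is a fixed multiple of

$$
\sum_t\Big(\frac{X_t^2}{X_{t-1}}-\varepsilon X_t+\varepsilon X_{t-1}\Big)Y_t+\sum_tX_t\Big(\frac{Y_{t+1}^2}{Y_t}-\varepsilon Y_{t+1}+\varepsilon Y_t\Big).
$$

All factors are nonnegative for $0\le\varepsilon\le4$. The instance is thus unidentifiable, although every component dominates in one of the variates. The terms in this expression form a one-sided self-supporting pattern.

### 3.2 Identically Distributed Variates

Suppose that $\nu_i=\mu_i$ for all $i$. In a nontrivial pattern, a cell maximizing $|\mu_j-\nu_i|^2$ is off-diagonal. By strict convexity it is extreme in both directions. Hence the core is trivial, however many means lie inside the convex hull of the others.

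### 3.3 Components That Dominate in One Variate

Suppose that component $j$ dominates in $x$. Every cell of column $j$ is then row-extreme. In a self-supporting pattern, this column can have no vertex other than $\nu_j$, so it has no off-diagonal cell. Similarly, domination in $y$ leaves no off-diagonal cell in row $j$.

Consequently, the core is one-sided if each component dominates in at least one variate. It is trivial if all components dominate in the same variate.

## 4. Identifiability of Gaussian Instances

The next three theorems are proved in Appendix A. They hold in all dimensions and for all positive weights.

**Theorem 1 (Necessary condition).** A Gaussian instance is identifiable only if it has no nontrivial one-sided self-supporting pattern.

**Theorem 2 (Sufficient condition).** A Gaussian instance is identifiable if its core is trivial.

**Theorem 3 (Exact condition for thin cores).** A Gaussian instance with a thin core is identifiable if and only if it has no nontrivial one-sided self-supporting pattern.

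Roughly speaking, every unwanted term in a competing factorization must be canceled, and a negative coefficient must be surrounded by positive ones. A self-supporting pattern records a way of meeting both requirements. One-sidedness ensures that no further cross terms arise.

We can now return to the examples. All instances in Section 3.2 are identifiable. By Section 3.3, the sufficient condition of [1] needs to hold in only one variate. If each component dominates in at least one variate, then Theorems 1 and 2 coincide and give an exact polynomial-time test.

Our main result limits any further improvement.

**Theorem 4 (Hardness).** From a 3-CNF formula one can compute in polynomial time a number $C$ and points $\mu_i^0,\nu_i^0\in\mathbb Z^2$, $1\le i\le C$, with polynomially bounded coordinates and the following property. Choose any positive weights and any means with

$$
|\mu_i-\mu_i^0|\le1,\qquad|\nu_i-\nu_i^0|\le1 .
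$$

The result is a Gaussian instance with a thin core, and it is identifiable if and only if the formula is unsatisfiable.

Appending zero coordinates to the means does not change the solutions of (4). Deciding identifiability is therefore coNP-hard for every fixed $d,e\ge2$, even with equal weights and integer means. By Theorem 3, it is coNP-complete among instances with rational means and a thin core.

The same construction gives an obstruction that needs no complexity assumption. A *sub-mixture* keeps some of the components and renormalizes their weights.

**Theorem 5 (No test on small sub-mixtures).** Let $d=e=2$ and $C=4n$ with $n\ge3$. There is a nonempty open set of means for which, under all positive weights, the Gaussian instance is unidentifiable but every proper sub-mixture is identifiable.

Thus the necessary condition of [1] remains insufficient if pairs are replaced by sub-mixtures of any bounded size. Theorems 4 and 5 are proved in Appendix B.

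## 5. Discussion

### 5.1 The Source of the Hardness

Along a cycle like the pinwheel, components alternate between changing their $x$-density and changing their $y$-density. When the core is thin, no component can change both. A component that could serve in either role, at two different places in a network of cycles, therefore imposes an exclusive choice. We use these choices to encode complementary literals.

The hardness does not depend on exact coincidences among the means, since Theorem 4 allows perturbations of inverse-polynomial relative size. Patterns are also unchanged when the means are rescaled. The equivalence in Theorem 4 thus holds for both strongly overlapping and widely separated components.

### 5.2 Limitations

Theorem 4 concerns exact identifiability, with $C$ part of the input. The competing instance that we construct may be very close to the original. The reduction does not cover the case in which one variate is scalar. We also do not know whether the necessary condition of Theorem 1 is sufficient without thinness, or whether the unrestricted problem lies in coNP.

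## 6. Summary

For bivariate CIMMs whose true components are unit-covariance Gaussians, we have shown the following.

- With planar variates, deciding nonparametric identifiability is coNP-hard, and the reduction is stable under perturbation of the means.
- With planar variates, minimal unidentifiable mixtures can be arbitrarily large.
- In all dimensions, self-supporting patterns improve both conditions of [1]. They decide identifiability in polynomial time when each component dominates in at least one variate.

## Appendix A. Proof of Theorems 1–3

### A.1 Necessary condition

Let $Z$ be nontrivial, one-sided and self-supporting. Choose $K$ so that

$$
m_{ij}=K-|\mu_j|^2-|\nu_i|^2\ge1\qquad\text{for all }i,j.
$$

For an off-diagonal cell of $Z$, set $E_{ij}=\varepsilon^{m_{ij}}$ if it is row-extreme, and $E_{ij}=-\varepsilon^{m_{ij}}$ otherwise. Set all other entries of $E$ to zero.

If row $i$ has an off-diagonal cell, define

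$$
h_i=c_ie^{\mu_i\cdot x}+\sum_jE_{ij}e^{\mu_j\cdot x},\qquad g_i=e^{\nu_i\cdot y}.
$$

For every other index $j$, define

$$
h_j=e^{\mu_j\cdot x},\qquad g_j=c_je^{\nu_j\cdot y}-\sum_iE_{ij}e^{\nu_i\cdot y}.
$$

By one-sidedness, each added term occurs in $\sum_kh_kg_k$ once with each sign. So the equality in (3) holds, and it remains to check nonnegativity.

For small $\varepsilon>0$, each vertex $\mu_l$ of row $i$ has coefficient at least $\varepsilon^{m_{il}}$ in $h_i$. Write a non-vertex as a convex combination $\mu_j=\sum_l\lambda_l\mu_l$ of the vertices. Then

$$
\gamma=m_{ij}-\sum_l\lambda_lm_{il}=\sum_l\lambda_l|\mu_l|^2-|\mu_j|^2>0,
$$

and

$$
\varepsilon^{m_{ij}}e^{\mu_j\cdot x}=\varepsilon^\gamma\prod_l\big(\varepsilon^{m_{il}}e^{\mu_l\cdot x}\big)^{\lambda_l}\le\varepsilon^\gamma\sum_l\varepsilon^{m_{il}}e^{\mu_l\cdot x}.
$$

There are at most $C$ negative terms, so $h_i\ge0$ for small $\varepsilon$.

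An off-diagonal column-extreme cell is not row-extreme, so its coefficient in $g_j$ is $+\varepsilon^{m_{ij}}$. The same estimate gives $g_j\ge0$. Some factor has more than one term, so the instance is unidentifiable. ∎

### A.2 Sufficient condition

Given a factorization (4), define the nonempty rectangles

$$
R_k=\{i:B_{ki}\ne0\}\times\{j:A_{kj}\ne0\},\qquad U=\bigcup_kR_k .
$$

By (4), $U$ contains the diagonal. We claim that it is self-supporting.

Suppose that an off-diagonal cell $(i,j)\in U$ is extreme in both directions. Whenever $(i,j)\in R_k$, all exponents of $h_k$ lie in row $i$ of $U$. Choose a direction $\theta$ exposing $\mu_j$ in that row. Then

$$
A_{kj}=\lim_{t\to\infty}e^{-t\theta\cdot\mu_j}h_k(t\theta)\ge0,
$$

so $A_{kj}>0$. Similarly $B_{ki}>0$. Hence $\sum_kB_{ki}A_{kj}>0$, contradicting (4).

Thus $U$ lies in the core. If the core is trivial, every $R_k$ is a single cell, and the factorization is the original one. ∎

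### A.3 Thin cores

Suppose that the core is thin and the instance is unidentifiable. By A.2, a competing factorization gives a nontrivial, thin, self-supporting pattern $U$.

By thinness, a rectangle containing $(j,j)$ lies within row $j$ or within column $j$. In particular, it contains no other diagonal cell. The $C$ rectangles cover the $C$ diagonal cells, so we may label them with $(j,j)\in R_j$.

An off-diagonal cell $(i,j)\in U$ can now belong only to $R_i$ and $R_j$. It belongs to both, because its coefficient must cancel. If $(i,j)$ and $(j,k)$ were both off-diagonal cells of $U$, then $R_j$ would contain both, which is impossible. So $U$ is one-sided. Together with Theorem 1, this proves Theorem 3. ∎

## Appendix B. Proof of Theorems 4 and 5

We encode the formula in a directed graph and realize this graph by a *skeleton* of means with prescribed collinearities. After bounding the core of the skeleton, we split each component in two to make the construction stable.

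### B.1 The graph

Let the formula have $m$ clauses, each with three literal occurrences. The vertices of our graph are called *stations*. Each has type $x$ or $y$, and every arc joins stations of different types.

There are $m$ *hubs* $H_1,\dots,H_m$, all of type $x$. For each occurrence in clause $r$, add a directed path, called a *wire*, from $H_r$ to $H_{r+1}$, with indices modulo $m$.

For each pair consisting of a positive and a negative occurrence of one variable, choose an $x$-station on the first wire and a $y$-station on the second. These two stations form a *switch*. Make the wires long enough that, along each wire, the end hubs and the switch stations are at least six arcs apart. All other stations are *ordinary*.

A simple directed cycle selects one wire from each clause. Therefore:

> The formula is satisfiable if and only if some simple directed cycle contains at most one station of each switch.

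Give the two stations of each switch a common index, and every other station its own index. There are $N=O(m^2)$ indices.

An arc, in either direction, between an $x$-station with index $i$ and a $y$-station with index $j$ defines the cell $(i,j)$. Let $Z_0$ consist of these cells and the diagonal. The *fiber* of an $x$-station is its row, and that of a $y$-station is its column. In $Z_0$, a fiber consists of the station, its predecessors and its successors.

The pattern $Z_0$ contains no $2\times2$ block. Such a block would give an undirected cycle of length at most four after the two stations of each switch are identified, which the spacing excludes. In particular, $Z_0$ is thin, and two rows (or two columns) share at most one point.

### B.2 The skeleton

Put $M=N^{10}$. In each plane, certain means will be *base points*, placed at distinct points $(n,n^2)$ with $1\le n\le N$.

To *extend* a non-hub station means to place its mean, in the plane of its own type, at

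$$
p+\lambda(p-q),\qquad\lambda\in\{1,\dots,N^2\}/M, \tag{5}
$$

where $p$ and $q$ are the means of its successor and its predecessor in that plane.

Every point will be placed very near a base point. The points near one base point form a *site*. For the site at $(n,n^2)$, define the *height* of a point $z$ to be $2nz_1-z_2$, breaking ties by $z_1$. On a finite set, this order is induced by a linear functional.

**The $y$-plane.** The base points are the $\nu$'s of all $x$-stations other than switch stations. Extend the $y$-stations of the switches, and then the ordinary $y$-stations.

For each hub $H$, name its predecessors $k_1,k_2,k_3$ in decreasing order of height at the site of $\nu_H$. Let $r_a$ be the predecessor of $k_a$.

**The $x$-plane.** The base points are the $\mu$'s of the ordinary $y$-stations not adjacent to a hub, together with those of $k_1$ and of one successor of each hub.

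For a hub $H$, let $q=\mu_{k_1}$ and let $p$ be the base point of the chosen successor. Place $\mu_H$ by (5). On the segment $pq$, place the other two successors near $p$. On the same segment, place $k_2$ and $k_3$ near $q$, in order of increasing distance from $q$. For these four points, use relative displacements in $\{1,\dots,N^2\}/M^2$.

Finally, extend the $x$-stations of the switches, and then the ordinary $x$-stations.

In both planes, choose each new point to avoid all earlier points, and all lines through two earlier points other than its prescribed line. Fewer than $N^2$ choices are excluded. The skeleton then has the following properties.

**(S1)** Each fiber of $Z_0$ lies on a ray starting at the station. Along this ray, the successors come before the predecessors.

**(S2)** Three means in one plane are collinear only if they belong to a common fiber. In particular, the line through a fiber contains no other mean.

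Property (S2) follows by induction. No three base points are collinear, and a new point creates collinearities only on its prescribed line. An earlier point on that line shares a fiber with the two points defining the line. This must be the prescribed fiber, since two fibers share at most one point.

**(S3)** In the height order of a site, its points lie above all points of other sites.

Indeed, the base point $(n',n'^2)$ has height $n^2-(n-n')^2$, and the displacements change heights by less than $1/4$.

A step (5) raises the height by at least $1/(2M)$, whereas the $x$-heights of $k_1,k_2,k_3$ differ by at most $N^4/M^2$. Hence the sites, listed from top to bottom, are as follows.

| Site | Points |
|---|---|
| Plain site, either plane | an ordinary station; its successor |
| $x$-site of a switch $s$ | the predecessor of its $y$-station; $s$; the successor $b(s)$ of its $x$-station |
| $y$-site of a switch $s$ | the predecessor of its $x$-station; $s$; the successor $a(s)$ of its $y$-station |
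| First $x$-site of a hub $H$ | $H$; its three successors |
| Second $x$-site of $H$ | $r_1,r_2,r_3$ in some order; $k_1$; $k_2$; $k_3$ |
| $y$-site of $H$ | $k_1$; $k_2$; $k_3$; $H$ |

Multiplying by $M^3$ makes all coordinates integers of polynomial size.

### B.3 The core of the skeleton

**Lemma 1.** Every self-supporting pattern $Z$ of the skeleton is contained in $Z_0$.

*Proof.* Call the cells of $Z\setminus Z_0$ *spurious*. Call a row or column *good* if it has no spurious cell, and *bad* otherwise.

Suppose that column $j$ is bad. By (S2), it has a spurious column-extreme cell $(i,j)$. This cell is not row-extreme. By (S3), row $i$ therefore contains a point $j'$ above $j$ in the same $x$-site. This proves the following rule.

> Column $j$ is good provided that, for every $j'$ above it in its site, column $j'$ is good, and every $i$ with $(i,j')\in Z_0$ either has a good row or satisfies $(i,j)\in Z_0$.

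The symmetric rule holds for rows and $y$-sites.

*Plain and switch sites.* The rule applies vacuously to the top point. In an $x$-site of either kind, the top index $j'$ has only the diagonal cell in its column of $Z_0$, and the second index $j$ satisfies $(j',j)\in Z_0$. So the second column is also good. The same holds for rows.

The only rows still in question are those of the $a(s)$, the hubs, and the predecessors of hubs. The only columns still in question are those of the $b(s)$ and of the points in hub sites.

*Hub sites.* Apply the rule from top to bottom in the first $x$-site of $H$. Every row involved is already good, except row $H$, which has cells of $Z_0$ at all points of the site. So these columns are good.

The columns of $r_1,r_2,r_3$ are good, because the rule involves only their own rows, which are good.

Next, we show by induction on $a$ that row $k_a$ and column $k_a$ are good. The rule for column $k_a$ involves the rows $r_b$, the rows $k_b$ with $b<a$, and row $H$, for which $(H,k_a)\in Z_0$. The rule for row $k_a$ involves only the rows and columns $k_b$ with $b<a$. This completes the induction. Row $H$ is then good, because all three cells $(H,k_b)$ belong to $Z_0$.

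*The remaining rows and columns.* Suppose that column $b(s)$ is bad. Take a spurious column-extreme cell $(i,b(s))$, which is not row-extreme. Row $i$ contains one of the top two points of the $x$-site of $s$. Their columns are good, so $i$ is the top index, $s$, or $a(s)$. The first two have good rows. Hence $i=a(s)$, and the cell $(a(s),b(s))$ is spurious and not row-extreme.

Row $a(s)$ is therefore bad. The symmetric argument shows that its spurious row-extreme cell must be $(a(s),b(s))$, a contradiction. Thus column $b(s)$ is good, and by symmetry so is row $a(s)$. ∎

### B.4 Splitting the components

Replace each index $i$ by two *twins* $i^+$ and $i^-$, so that $C=2N$. In each plane, replace its skeleton mean $z$ by $z\pm\eta^a\xi$, with the following exponents $a$.

| Index | $x$-plane | $y$-plane |
|---|---|---|
| Ordinary $x$-station | 3 | 1 |
| Ordinary $y$-station | 1 | 3 |
| Hub or switch | 2 | 2 |

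In the $x$-plane, if $i$ has a $y$-station with predecessor $i'$, take $\xi=\mu_i-\mu_{i'}$. Otherwise, take a difference of two points of row $i$, rotated by a right angle.

In the $y$-plane, use the symmetric rule except at hubs. For a hub, choose $\xi\in\{(1,0),\dots,(1,6)\}$ parallel to none of the six fibers through its mean.

Finally, allow an arbitrary perturbation of size at most $\eta^4$ in every mean.

Fix a station and work in the plane of its type. Let $\Lambda$ be the line through its skeleton fiber, and let $a$ be the exponent of its predecessors. By (S2) and the choices above:

- the offsets of the station and of its predecessors are not parallel to $\Lambda$;
- the exponent of the station exceeds $a$;
- the offset of each successor is parallel to $\Lambda$, unless the successor is a hub, in which case its exponent is $2$ and $a=1$.

Thus the twins of each predecessor lie on opposite sides of $\Lambda$, at distance of order $\eta^a$. The twins of the station and of its successors lie within $O(\eta^{a+1})$ of $\Lambda$.

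Let $F$ be the set of all twins of the points in this fiber. For small $\eta$, (S1) gives the following properties.

**(T1)** Each successor twin lies in the interior of every triangle formed by one twin of the station and both twins of a predecessor.

**(T2)** Both twins of the station are vertices of $F$.

**(T3)** If the station is not a hub, both predecessor twins are vertices of $F$.

**(T4)** If the successor is a hub, its two twins are not collinear with either twin of the station.

For (T2) and (T3), use a linear functional that is equal on the two twins in question and increases toward their end of the fiber. It is maximized over $F$ exactly at those twins. Property (T4) holds because the offset of the hub is not parallel to $\Lambda$.

Let the integer $L\ge2$ bound the skeleton coordinates. All nonzero lengths, point-to-line distances and sines of angles determined by the skeleton and the vectors $\xi$ lie between $L^{-O(1)}$ and $L^{O(1)}$. We may therefore take $\eta=L^{-c}$ for a sufficiently large absolute integer $c$, both here and in the next lemma. All means in each plane are then distinct.

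**Lemma 2.** The core of the split instance is contained in

$$
Z_1=\text{diagonal}\ \cup\ \{(i^\sigma,j^\tau):(i,j)\in Z_0,\ i\ne j,\ \sigma,\tau\in\{+,-\}\}.
$$

In particular, it is thin.

*Proof.* Let $Z$ be self-supporting, and let $\bar Z$ be its image when signs are forgotten. Suppose that an off-diagonal cell $(i,j)\in\bar Z$ is extreme in both directions for the skeleton.

Choose unit linear functionals $\ell$ and $\ell'$ exposing $\mu_j$ in its row and $\nu_i$ in its column, with margins at least $L^{-O(1)}$. These margins survive the splitting. After a slight change, the functionals also take different values on different twins.

Among the cells $(i^\sigma,j^\tau)\in Z$, take one maximizing $\ell(\mu_{j^\tau})+\ell'(\nu_{i^\sigma})$. It is extreme in both directions in $Z$, a contradiction. So $\bar Z$ is self-supporting, and $\bar Z\subseteq Z_0$ by Lemma 1.

A cell $(i^+,i^-)$ or $(i^-,i^+)$ would be row-extreme. This follows from (T2) if $i$ has an $x$-station, and otherwise from the fact that its row has only two points. It would likewise be column-extreme. Hence there is no such cell, and $Z\subseteq Z_1$. Finally, $Z_1$ is thin because $Z_0$ is. ∎

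### B.5 Proof of Theorem 4

By Lemma 2 and Theorem 3, it suffices to show that the formula is satisfiable exactly when there is a nontrivial one-sided self-supporting pattern.

**From an assignment to a pattern.** Choose a simple directed cycle containing at most one station of each switch. Take the diagonal together with all four cells of $Z_1$ for each arc of the cycle. By (T1), each such cell is non-extreme in the fiber at the tail of its arc. The pattern is therefore self-supporting. It is one-sided because the cycle uses no index in both types.

**From a pattern to an assignment.** Let $Z\subseteq Z_1$ be nontrivial and self-supporting. Call a twin of a station *active* if its fiber in $Z$ contains a non-extreme off-diagonal cell. At least one twin is active.

If an off-diagonal cell is extreme in one of its two fibers, then the twin owning the other fiber is active. We use this to trace activity backward. Consider an active twin of a station $v$.

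1. *Suppose that no successor of $v$ is a hub.* By (T3), every cell leading to a successor is extreme in the successor's fiber, and so is non-extreme in the present fiber. The present fiber has at least two vertices, so one of them is a predecessor twin. That twin is active.
2. *Suppose in addition that $v$ is not a hub.* By (T3), the non-extreme cell corresponds to a successor twin. By case 1, the only possible vertices are the station twin and the two predecessor twins. By (T1), all three are needed to contain a successor twin. Hence **both** predecessor twins are active.
3. *Suppose that the successor of $v$ is a hub.* By (T4), a fiber with a non-extreme cell must contain a predecessor twin. This twin is a vertex by (T3), and so it is active.

Every station with an active twin thus has a predecessor with an active twin. These stations therefore contain a simple directed cycle.

For a switch station on this cycle, apply case 2 to the next station. Both twins of the switch station are then active. If the cycle contained both stations of a switch $s$, the index $s^+$ would have off-diagonal cells in both its row and its column. When $Z$ is one-sided, this is impossible, and the formula is satisfiable by B.1.

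Finally, multiply all means by $\eta^{-4}$. This changes no pattern. The unperturbed means become integer points of polynomial size, and the allowed perturbation radius becomes one. Every step of the construction takes polynomial time. ∎

### B.6 Proof of Theorem 5

Apply B.2–B.4 to a single directed cycle of $2n\ge6$ ordinary stations of alternating types. Its pattern $Z_0$ has no $2\times2$ block, and all its sites are plain, so Lemmas 1 and 2 apply. We obtain a nonempty open set of means with $C=4n$.

The pattern $Z_1$ is one-sided, and it is self-supporting by (T1). By Theorem 1, the instance is unidentifiable.

Case 2 of B.5 now applies at every station. In any nontrivial self-supporting pattern, all $4n$ twins are therefore active. A self-supporting pattern of a proper sub-mixture becomes one of the full mixture when the missing diagonal cells are added, and the omitted twins are not active in it. It must therefore be trivial. By Theorem 2, every proper sub-mixture is identifiable. ∎

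## References

1. K. T. Matchev and P. Shyamsundar, InClass nets: Independent classifier networks for nonparametric estimation of conditional independence mixture models and unsupervised classification, arXiv:2009.00131.
2. E. S. Allman, C. Matias and J. A. Rhodes, Identifiability of parameters in latent structure models with many observed variables, *Ann. Statist.* 37 (2009).
3. P. Hall and X.-H. Zhou, Nonparametric estimation of component distributions in a multivariate mixture, *Ann. Statist.* 31 (2003).
4. M. Henry, Y. Kitamura and B. Salanié, Partial identification of finite mixtures in econometric models, *Quant. Econ.* 5 (2014).
5. K. Jochmans, M. Henry and B. Salanié, Inference on two-component mixtures under tail restrictions, *Econometric Theory* 33 (2017).
6. D. Donoho and V. Stodden, When does non-negative matrix factorization give a correct decomposition into parts?, *NIPS* (2003).
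7. H. Laurberg, M. G. Christensen, M. D. Plumbley, L. K. Hansen and S. H. Jensen, Theorems on positive data: On the uniqueness of NMF, *Comput. Intell. Neurosci.* (2008).
8. K. Huang, N. D. Sidiropoulos and A. Swami, Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition, *IEEE Trans. Signal Process.* 62 (2014).
9. R. Krone and K. Kubjas, Uniqueness of nonnegative matrix factorizations by rigidity theory, arXiv:1902.02868.
10. H. Wang and M. Yuan, Identifiability of nonnegative tensor decompositions via positive scattering, arXiv:2609.11606.
11. H. Wang and M. Yuan, Structure and exact certification of nonnegative tensor decompositions, arXiv:2610.32787.
12. S. A. Vavasis, On the complexity of nonnegative matrix factorization, *SIAM J. Optim.* 20 (2009).
13. Y. Shitov, A universality theorem for nonnegative matrix factorizations, arXiv:1606.09068.
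14. R. J. Aumann and S. Hart, Bi-convexity and bi-martingales, *Israel J. Math.* 54 (1986).
15. L. Tartar, Some remarks on separately convex functions, in *Microstructure and Phase Transition*, Springer (1993).
16. J. Matoušek and P. Plecháč, On functional separately convex hulls, *Discrete Comput. Geom.* 19 (1998).
17. J. Matoušek, On directional convexity, *Discrete Comput. Geom.* 25 (2001).
18. B. Reznick, Forms derived from the arithmetic-geometric inequality, *Math. Ann.* 283 (1989).
19. H. N. Gabow, S. N. Maheshwari and L. J. Osterweil, On two problems in the generation of program test paths, *IEEE Trans. Softw. Eng.* SE-2 (1976).
20. N. E. Mnëv, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, *Lecture Notes in Math.* 1346 (1988).
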